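# Minimax estimation of the spectral density of a randomly sampled Gaussian process when the sampling times are not recorded

Claude

*Autonomous unpublished manuscript*

**Résumé.** Un processus gaussien à accroissements stationnaires est échantillonné en $n$ instants indépendants du processus et non enregistrés. Pour un échantillonnage poissonnien de pas moyen connu $\delta\le 1/\log n$, avec $n\delta\to\infty$, nous déterminons l'ordre exact du risque minimax pour une densité spectrale localement höldérienne d'ordre $\beta\ge1$, en une fréquence non nulle.

**Abstract.** A Gaussian process with stationary increments is sampled at $n$ random times, independent of the process, and only the ordered values are kept. We estimate its spectral density at a positive frequency, near which it is Hölder of order $\beta\ge1$. For Poisson sampling with known mean step $\delta\le1/\log n$ and $T=n\delta\to\infty$, the minimax quadratic risk has the exact order
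$$\Big(\frac{\delta}{\log(1+\delta\,T^{1/(2\beta+1)})}\Big)^{2\beta}.$$
The usual nonparametric rate is therefore attainable without the times if and only if $n\delta^{2\beta+2}$ is bounded. The lower bound holds for every fixed nondegenerate law of the normalized durations that has an exponential moment. It applies to all estimators, including those that exploit the non-Gaussianity of the sampled sequence.

## 1 Introduction

Consider a real centred Gaussian process with stationary increments, in harmonizable form (Yaglom, 1958):
$$X(t)=\int_{\mathbb R}(e^{\mathrm it\xi}-1)f^{1/2}(\xi)\,dW(\xi).\tag{1}$$
The standard example is fractional Brownian motion, for which $f$ is a power function.

Bardet, Bertrand and Billat (2008) estimate $f$ at a positive frequency from $n$ pairs $(t_j,X(t_j))$, where the durations $t_j-t_{j-1}$ are random with mean $\delta\to0$. They apply their method to heartbeat records which had earlier been treated as an equally spaced series, that is, without the times. This raises the question of what the times are worth. How far can their rate of convergence be preserved if only $X(t_1),\dots,X(t_n)$ are used?

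Let $f$ be Hölder of order $\beta\ge1$ near the frequency of interest, let $T=n\delta\to\infty$, and put
$$h_n=\frac{\delta}{\log\big(1+\delta\,T^{1/(2\beta+1)}\big)}.\tag{2}$$
Suppose that $\delta\le1/\log n$, and that the normalized durations are i.i.d., independent of $X$, nondegenerate and have an exponential moment. We prove that no estimator has maximal quadratic risk of smaller order than $h_n^{2\beta}$. For Poisson sampling with known $\delta$, we construct an estimator that attains this order. When $\beta=2$, the rate $T^{-2/5}$ thus survives the loss of the times exactly as long as $n\delta^6=O(1)$.

The main difficulty is that the data form a mixture of Gaussian vectors over all the unknown durations. Two spectral densities may give them almost the same covariances but different higher moments, so the whole likelihood has to be controlled. We use a Brownian motion with a weak delayed echo, and show by a parity argument that the sign of the echo is invisible.

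Section 2 sets out the assumptions and Section 3 proves the lower bound. Section 4 reviews earlier methods and then studies the estimator. Section 5 draws the consequences for the choice of the step.

## 2 Assumptions and notation

Fix $\xi_0>0$, $\beta\ge1$ and $C_0>0$, and let $\mathcal U=[\xi_0/2,3\xi_0/2]$. The class $\mathcal F$ is defined by the following condition.

**(F)** *The function $f$ is even and nonnegative, $\int(1\wedge\xi^2)f(\xi)\,d\xi\le C_0$, and $\|f\|_{C^\beta(\mathcal U)}\le C_0$.*

The Hölder norm controls the derivatives of order less than $\beta$ and the Hölder constant of the last one. The following sampling assumption is always in force.

**(S)** *We have $t_0=0$ and $\Delta_j:=t_j-t_{j-1}=\delta L_j$. The $L_j$ are independent copies of a positive variable $L$ with a fixed law and $\mathbb EL=1$, and they are independent of $X$. The step $\delta=\delta_n\le1$ is known, and $T=n\delta\to\infty$.*

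The lower bound uses (G), and the upper bound uses its special case (P).

**(G)** *The variable $L$ is not constant, and $\mathbb Ee^{cL}<\infty$ for some $c>0$.*

**(P)** *The variable $L$ is exponential.*

We observe only the increments $D_j=X(t_j)-X(t_{j-1})$. Set
$$\mathcal R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\big(\hat f(D_1,\dots,D_n)-f(\xi_0)\big)^2,\qquad \Theta=n\delta^{2\beta+2}.$$
Note that $1/h_n\asymp T^{1/(2\beta+1)}$ if $\Theta\le1$, and $1/h_n\asymp\delta^{-1}\log(e\Theta)$ if $\Theta\ge1$.

The positive constants $c,C$ depend only on $\xi_0,\beta,C_0$ and the law of $L$. All statements are for $n$ large enough. We write $\hat a(\xi)=\int a(u)e^{-\mathrm i\xi u}du$.

**Remark 2.1.**

- Away from $\pm\xi_0$, (F) only bounds the integral whose finiteness makes (1) meaningful. Every fractional Brownian motion satisfies it for a suitable $C_0$.
- Assumption (S) is the sampling model of Bardet, Bertrand and Billat (2008), with a fixed step also allowed. Assumption (G) covers arbitrarily small bounded fluctuations of the durations. A constant $L$ is excluded because the times are then known.

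## 3 A lower bound for all estimators

Throughout this section we assume (G), and also that either $\delta\le1/\log n$ or $L$ has a density.

### Which two processes should be compared?

Let $\Gamma\ge1$ be a large constant. We choose a delay $M$, a width $w$ and an order of expansion $k$ as follows. In each case $M$ is rounded up so that $m=M/\delta$ is an integer.

| Case | Range | $M$ | $w$ | $k$ |
|---|---|---|---|---|
| A | $\Theta\le1$ | $T^{1/(2\beta+1)}$ | $M$ | not used |
| B | $1<\Theta\le n^{1/10}$ | $\Gamma\delta^{-1}\log(e\Theta)$ | $M$ | $2$ |
| C | $\Theta>n^{1/10}$ | $\max(\Gamma\delta^{-1}\log n,\ \log^2n)$ | $\sqrt M$ | $\lceil16\log n/\log M\rceil$ |

In cases B and C we have $m\ge\log^2n$ and $M\le T$. Moreover,
$$\text{in case B,}\qquad TM^{-2\beta-1}\le\Theta,\qquad \Theta M^{-\beta}\le\Theta\delta^\beta\le n^{-1/8};\tag{3}$$
$$\text{in case C,}\qquad m\le M^2,\qquad n^{16}\le M^k\le n^{17},\qquad k=o(\log n).\tag{4}$$

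Fix a smooth even function $\psi$ with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/2,1/2]$. Let $g$ be the probability density proportional to $e^{-u^2/w^2}\psi(u/M)$, and put
$$a_\pm(u)=e^{\pm\mathrm i\xi_0u}g(u-M),\qquad a=a_++a_-.$$
The real function $a$ is supported in $[M/2,3M/2]$, with $\|a\|_1\le2$ and $\|a\|_2^2\le C/w$. We also have
$$|\hat g(x)|\le\frac{C}{(1+M|x|)^{\beta+2}}\ \ \text{if }w=M,\qquad |\hat g(x)|\le\frac{Ce^{-cM(x^2\wedge1)}}{1+x^2}\ \ \text{if }w=\sqrt M.\tag{5}$$
The first bound follows by scaling. The second holds because $e^{-u^2/M}(1-\psi(u/M))$ and its second derivative have $L^1$ norm $O(e^{-cM})$.

Let $B$ be a Brownian motion and consider the delay equation
$$dX(t)=\varepsilon\mu(t)\,dt+dB(t),\qquad\mu(t)=\int a(t-s)\,dX(s).\tag{6}$$
For small $\varepsilon$ it has the causal solution $dX=\sum_{j\ge0}\varepsilon^ja^{*j}*dB$. This solution has stationary increments and spectral density
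$$f_\varepsilon(\xi)=(2\pi\xi^2)^{-1}|1-\varepsilon\hat a(\xi)|^{-2}.$$

We compare $f_\varepsilon$ with $f_{-\varepsilon}$, where $\varepsilon=\varepsilon_0M^{-\beta}$ and $\varepsilon_0\le1/8$ is a small constant. The $j$th derivative of $|1\mp\varepsilon\hat a|^{-2}-1$ is $O(\varepsilon M^j)$ for each $j\ge0$. By interpolation its $C^\beta$ norm is bounded. Also $\hat a(\xi_0)\to1$. Hence, for a fixed small $c_*>0$,
$$c_*f_{\pm\varepsilon}\in\mathcal F,\qquad f_\varepsilon(\xi_0)-f_{-\varepsilon}(\xi_0)\ge c\,\varepsilon.\tag{7}$$
The factor $c_*$ only rescales the data. It remains to bound the total variation distance $d_n$ between the laws of $(D_1,\dots,D_n)$ under $f_\varepsilon$ and $f_{-\varepsilon}$.

Extend the durations to all $j\in\mathbb Z$. The *cell* $j$ consists of $\Delta_j$ and the increments of $X$ within $I_j=[t_{j-1},t_j]$. Let $\mathbb P^*_\varepsilon$ be the joint law of the times and the above solution. Let $\mathbb P_\varepsilon$ be the joint law when $X=B$ on $(-\infty,0]$ and (6) holds for $t\ge0$. Under $\mathbb P_0$ the cells are i.i.d. In this section, norms of random variables refer to $\mathbb P_0$.

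**Lemma 3.1.** *Under $\mathbb P_{\pm\varepsilon}$ or $\mathbb P^*_{\pm\varepsilon}$, the increments of $X$ on an interval of length $S$ have $\chi^2$ divergence at most $\exp(C\varepsilon^2S/w)-1$ from Wiener measure. If $F$ is a function of $r$ consecutive cells and $\varepsilon^2r\delta\le w$, then its expectation under any of these laws differs from $\mathbb E_0F$ by at most*
$$C\varepsilon\,(r\delta/w)^{1/2}\|F\|_2.$$

**Proof.** In each case $dX=(I+\mathcal K)dB$, where $|\mathcal K(t,s)|\le\bar a(t-s)$ and $\bar a=\sum_{j\ge1}\varepsilon^j|a|^{*j}$. Young's inequality gives $\|\bar a\|_1\le C\varepsilon$ and $\|\bar a\|_2^2\le C\varepsilon^2/w$. On the interval, the covariance operator of $dX$ is therefore $I+E$, with $\|E\|\le1/2$ and $\|E\|_{HS}^2\le C\varepsilon^2S/w$. Diagonalizing $E$ gives
$$1+\chi^2=\det(I-E^2)^{-1/2}\le\exp(\|E\|_{HS}^2).$$
For $r$ cells, condition on the times and average using (G). This gives $1+\chi^2\le\exp(C\varepsilon^2r\delta/w)$, and Cauchy–Schwarz concludes. ∎

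The next lemma shows that a Brownian increment does not reveal its own duration.

**Lemma 3.2.** *Let $\varrho(\omega)=\|\mathbb E_0[e^{\mathrm i\omega L_1}\mid D_1]\|_2$, which does not depend on $\delta$. Then $\varrho(\omega)\le e^{-c(\omega^2\wedge1)}$ in a neighbourhood of $0$, and on all of $\mathbb R$ if $L$ has a density.*

**Proof.** Let $L',L''$ be conditionally independent copies of $L_1$ given $D_1$. Then $\varrho(\omega)^2=\mathbb E\cos\omega(L'-L'')$. Gaussian densities are positive, so the conditional law of $L_1$ is equivalent to its unconditional law. Thus $\mathbb P(L'\ne L'')>0$, and Fatou's lemma gives $1-\varrho(\omega)^2\ge c\omega^2$ near $0$. If $L$ has a density, so has $L'-L''$. Its characteristic function is then bounded away from $1$ outside every neighbourhood of $0$. ∎

### Expansion of the likelihood

We now work in cases B and C. A quantity is called *negligible* if it is $O(n^{-A})$ for every $A$.

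Block $b$ consists of the cells $2m(b-1)<j\le2mb$, for $0\le b\le N=\lceil n/(2m)\rceil$. Note that $N\le T/M$. We enlarge the observation to the vector $\mathbf D$ of all the $D_j$ in these blocks. For $t\in I_j$ and $1\le b\le N$, set
$$\mu^\circ(t)=\sum_{i:\ m/4<j-i\le2m}\int_{I_i}a(t-s)\,dX(s),\qquad U_b=\int_{\text{block }b}\mu^\circ dX,\qquad V_b=\int_{\text{block }b}(\mu^\circ)^2dt.$$

The duration $S_b$ of a block satisfies $\|S_b\|_s\le CM$ for $s\le m$, by (G). Under $\mathbb P_0$ and given the times, $\mu^\circ(t)$ is Gaussian with variance at most $C/w$. Likewise $U_b$ lies in the second Wiener chaos and has variance at most $CS_b/w$. Hypercontractivity and Minkowski's inequality give
$$\|U_b\|_s\le Cs\sqrt{M/w},\qquad\|V_b\|_s\le CsM/w\qquad(2\le s\le m).\tag{8}$$

Put $\tau=(\log n)^{5/4}\sqrt{M/w}$. Let $G_b$ be the event on which $|U_b|\le\tau$, $V_b\le\tau^2$, and, for every $j$ in block $b$,
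$$\sum_{0\le j-i\le m/4}\Delta_i<M/2,\qquad\sum_{1\le j-i\le2m}\Delta_i>3M/2.$$
On $G_b$ we have $\mu=\mu^\circ$ throughout block $b$. Chernoff's bound and (8), with $s=c(\log n)^{5/4}$, show that $\mathbb P_0(G_b^c)$ is negligible.

The variables $\bar U_b=U_b\mathbf 1_{G_b}$ and $\bar V_b=V_b\mathbf 1_{G_b}$ depend only on blocks $b-1$ and $b$. For complex $z$ define
$$H_b(z)=z\bar U_b-\tfrac12z^2\bar V_b,\qquad Z(z)=\mathbb E_0\Big[\exp\sum_{b=1}^NH_b(z)\ \Big|\ \mathbf D\Big].$$
The following argument is the one-dimensional case of the induction used for polymer models by Dobrushin (1996).

**Lemma 3.3.** *On the disc $|z|\le1/(8\tau)$, the function $Z$ has an analytic logarithm $\sum_{q\ge1}\Lambda_qz^q$ of modulus at most $N$. In particular $|\Lambda_q|\le N(8\tau)^q$.*

**Proof.** On the disc $|H_b|\le1/7$, so $y_b=e^{H_b}-1$ satisfies $|y_b|\le1/6$. Let $Z_b=\mathbb E_0[\prod_{i\le b}(1+y_i)\mid\mathbf D]$, with $Z_0=Z_{-1}=1$. The blocks remain independent given $\mathbf D$. Expand the product and sort its terms by the maximal run of factors $y_i$ ending at $b$. This gives
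$$Z_b=Z_{b-1}+\sum_{j=1}^b\mathbb E_0[y_{b-j+1}\cdots y_b\mid\mathbf D]\,Z_{b-j-1}.$$
Suppose that $|Z_i/Z_{i-1}-1|\le1/2$ for all $i<b$. Then $|Z_{b-j-1}|\le2^j|Z_{b-1}|$, so $|Z_b/Z_{b-1}-1|\le\sum_{j\ge1}3^{-j}=1/2$. Now sum the principal logarithms of these ratios and apply Cauchy's estimate. ∎

**Proposition 3.1.** *In cases B and C,*
$$d_n^2\le C\sum_{q\le k,\ q\text{ odd}}\varepsilon^q\,|\mathbb E_\varepsilon\Lambda_q-\mathbb E_{-\varepsilon}\Lambda_q|+o(1).$$

**Proof.** The laws $\mathbb P^*_\varepsilon$ and $\mathbb P_\varepsilon$ generate $(X(t))_{t\ge0}$ from the increments on $[-3M/2,0]$ by the same Markov kernel. By Lemma 3.1, replacing one by the other changes the law of the data by at most $C\varepsilon\sqrt{M/w}=o(1)$.

Let $\bar{\mathbb P}_\varepsilon$ be the probability whose $\mathbb P_0$-density is proportional to $\exp\sum_bH_b(\varepsilon)$. Up to the end of block $N$, Girsanov's formula gives
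$$\frac{d\mathbb P_\varepsilon}{d\mathbb P_0}=\exp\Big(\varepsilon\int_0^{t_{2mN}}\mu\,dX-\frac{\varepsilon^2}2\int_0^{t_{2mN}}\mu^2dt\Big).$$
It applies because, on each interval of length $M/2$, the drift is determined by the earlier path. Hence $\mathbb P_\varepsilon$ and $\bar{\mathbb P}_\varepsilon$ have the same conditional law given $\bigcap_bG_b$.

Lemma 3.1 shows that $\mathbb P_\varepsilon(G_b^c)$ is negligible. At most three of the $H_i$ involve blocks $b-1$ and $b$, and each is bounded by $1/7$. Thus $\bar{\mathbb P}_\varepsilon(G_b^c)\le e^{6/7}\mathbb P_0(G_b^c)$. The two measures are therefore at negligible total variation distance. All of this also holds for $-\varepsilon$.

The sum of the two Kullback divergences between the laws of $\mathbf D$ under $\bar{\mathbb P}_{\pm\varepsilon}$ equals
$$(\bar{\mathbb E}_\varepsilon-\bar{\mathbb E}_{-\varepsilon})\big[\log Z(\varepsilon)-\log Z(-\varepsilon)\big],$$
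since the normalizing constants cancel. The bracket is bounded by $2N$, so the bars can be removed at negligible cost.

The bracket equals $2\sum_{q\text{ odd}}\Lambda_q\varepsilon^q$, and the terms $q>k$ contribute at most $CN(8\tau\varepsilon)^{k+1}$. In case B this is at most $C\Theta M^{-\beta}(\log n)^{15/4}=o(1)$, by (3). In case C we have $\tau\le M^{7/8}$, so it is at most $CnM^{-k/8}\le C/n$, by (4). Pinsker's inequality concludes. ∎

### Why are the odd terms small?

Each factor $a_\pm(t-s)$ carries a phase that is randomized by the durations between $s$ and $t$. The phases of two factors can cancel, as in the intensity correlations of Hanbury Brown and Twiss (1956). We show that an odd number of factors, up to $k$, cannot cancel in this way.

**Lemma 3.4.** *In case B, $\|\mathbb E_0[\bar U_b\mid\mathbf D]\|_2\le C(e^{-cM\delta}+M^{-\beta})$.*

**Proof.** By (8), $\|U_b-\bar U_b\|_2$ is negligible. The variable $U_b$ is a sum of at most $4m^2$ terms
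$$U_{ij}=\int_{I_j}\int_{I_i}a(t-s)\,dX(s)\,dX(t)=\frac1{2\pi}\int\hat a(\xi)F_{ij}(\xi)\prod_{i<l<j}e^{\mathrm i\xi\Delta_l}\,d\xi,$$
where
$$F_{ij}(\xi)=\int_{I_i}e^{\mathrm i\xi(t_i-s)}dX(s)\int_{I_j}e^{\mathrm i\xi(t-t_{j-1})}dX(t),\qquad\|F_{ij}(\xi)\|_2=\delta.$$
Since the cells are independent,
$$\|\mathbb E_0[U_{ij}\mid\mathbf D]\|_2\le\delta\int|\hat a(\xi)|\,\varrho(\delta\xi)^{j-i-1}d\xi\le\frac Cm\big(e^{-cM\delta}+M^{-\beta}\big).$$
Here we used (5), together with Lemma 3.2 and $j-i>m/4$ on the set $|\xi|\in\mathcal U$.

Reflecting the path in a single cell preserves $\mathbb P_0$. Hence $\mathbb E_0[U_{ij}\mid\mathbf D]$ is odd in $D_i$ and in $D_j$, and even in the other coordinates. These variables are therefore orthogonal, which proves the bound. ∎

**Lemma 3.5.** *In case C, let $\Pi$ be a product of $u$ factors $\bar U_b$ and $v$ factors $\bar V_b$, with arbitrary indices, whose degree $q=u+2v\le k$ is odd. Then $\|\mathbb E_0[\Pi\mid\mathbf D]\|_2\le n^{C-c\Gamma}$, where $c$ and $C$ do not depend on $\Gamma$.*

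**Proof.** By (4), any factor $(Ckm)^{Ck}$ is at most a fixed power of $n$, and $e^{-cM/k}$ is negligible. By Hölder's inequality and (8), removing the bars changes $\Pi$ negligibly in $L^2$.

Expand the resulting product over the cells and over $a=a_++a_-$. We obtain at most $(8m^2)^q$ monomials. Each contains $q$ kernels $a_{\sigma_e}(t-s)$, with $s\in I_{i_e}$, $t\in I_{j_e}$ and $\sigma_e=\pm1$, for $1\le e\le q$. Fix a monomial, let $\mathcal E$ be the set of the indices $i_e,j_e$, and put
$$J_l=\sum_{e:\ i_e<l<j_e}\sigma_e\qquad(l\notin\mathcal E).$$

*First case: $\sum_l|J_l|\ge m/4$.* Apply Fourier inversion to each copy of $g$. The monomial becomes
$$\int_{\mathbb R^q}F(x)\prod_{l\notin\mathcal E}e^{\mathrm i\Omega_l\Delta_l}\prod_e\frac{\hat g(x_e)\,dx_e}{2\pi},\qquad\Omega_l=\sum_{e:\ i_e<l<j_e}(\sigma_e\xi_0+x_e).$$
The variable $F(x)$ depends only on the cells in $\mathcal E$. Up to a phase, it is a product of at most $2q$ one-cell integrals of unimodular functions against $dX$ or $dt$. Each has $L^{4k}$ norm at most $Ck$, so $\|F(x)\|_2\le(Ck)^{2k}$. By independence of the cells, the conditional expectation of the monomial has $L^2$ norm at most
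$$(Ck)^{2k}\int\prod_{l\notin\mathcal E}\varrho(\delta\Omega_l)\prod_e|\hat g(x_e)|\,dx.$$

Where $\sum|x_e|>\xi_0/2$, we have $\sum(x_e^2\wedge1)\ge c/k$. By (5), this region contributes at most $C^ke^{-cM/k}$ to the integral.

Elsewhere $\xi_0|J_l|/2\le|\Omega_l|\le\xi_0(k+1)$. Lemma 3.2 applies, because either $\delta k\to0$ or $L$ has a density. Since $J_l$ is an integer of modulus at most $k$, we have $(\delta J_l)^2\wedge1\ge|J_l|(\delta^2\wedge k^{-1})$. Therefore
$$\prod_l\varrho(\delta\Omega_l)\le e^{-cm(\delta^2\wedge k^{-1})}\le n^{-c\Gamma}+e^{-cM/k}.$$

*Second case: $\sum_l|J_l|<m/4$.* Put
$$\Sigma=\sum_{l\notin\mathcal E}|J_l|\Delta_l+k\sum_{l\in\mathcal E}\Delta_l.$$
Its mean is at most $(m/4+2k^2)\delta\le M/3$, and its weights are at most $k$. Chernoff's bound, with parameter $c/(k\delta)$, gives $\mathbb P_0(\Sigma>M/2)\le e^{-cm/k}$.

For any choice of lags $u_e\in I_{j_e}-I_{i_e}$, we have $|\sum\sigma_eu_e|\le\Sigma$. Because $q$ is odd, $|\sum\sigma_e|\ge1$. On $\{\Sigma\le M/2\}$ it follows that $\sum|u_e-M|\ge M/2$, and hence
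$$\prod_eg(u_e-M)\le\exp\Big(-\frac1M\sum_e(u_e-M)^2\Big)\le e^{-M/(4k)}.$$

Let $\alpha_e\le1$ be the supremum of $g(\cdot-M)$ on $I_{j_e}-I_{i_e}$. We have shown that $\|\prod\alpha_e\|_4\le2e^{-cM/k}$. Given the times, Hölder's inequality and hypercontractivity bound the $L^2$ norm of the monomial by $\prod_eCk\,\alpha_e(\Delta_{i_e}\Delta_{j_e})^{1/2}$. Its unconditional norm is thus at most $(Ck)^{2k}e^{-cM/k}$.

Summing over the monomials proves the lemma. ∎

**Theorem 3.1.** *Assume (S) and (G), and let $\beta\ge1$.*

**i)** *If $\delta\le1/\log n$, then $\mathcal R_n\ge c\,h_n^{2\beta}$.*

**ii)** *If $L$ has a density, then $\mathcal R_n\ge c\,\big(h_n\wedge(\log n)^{-2}\big)^{2\beta}$ for any steps $\delta\le1$.*

**Proof.** We show that $d_n\le1/2$ when $\Gamma$ is large and $\varepsilon_0$ is small.

*Case A.* Lemma 3.1 with $r=n$ gives $d_n\le C\varepsilon\sqrt{T/M}\le C\varepsilon_0$.

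*Case B.* Only $\Lambda_1=\sum_b\mathbb E_0[\bar U_b\mid\mathbf D]$ occurs in Proposition 3.1. Each summand depends on $4m$ consecutive cells. Lemmas 3.1 and 3.4 and (3) give, for large $\Gamma$,
$$d_n^2\le C\varepsilon_0^2\,\Theta\,(e^{-cM\delta}+M^{-\beta})+o(1)\le C\varepsilon_0^2+o(1).$$

*Case C.* By the definition of cumulants,
$$\Lambda_q=\sum_{s\le q}\frac1{s!}\sum\operatorname{cum}_0(Y_1,\dots,Y_s\mid\mathbf D).$$
The inner sum is over the choices $Y_r\in\{\bar U_{b_r},-\bar V_{b_r}/2\}$ of total degree $q$. By conditional independence, a cumulant vanishes unless $\{b_1,\dots,b_s\}$ is a set of consecutive integers. At most $N(2k)^k$ terms remain for each $s$.

Each cumulant is a linear combination of products of conditional moments, with total absolute weight at most $k^k$. If $q$ is odd, every such product contains a moment of odd degree, to which Lemma 3.5 applies. The other factors together are bounded by $\tau^k\le n^{17}$.

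Each product depends on at most $k+1$ consecutive blocks. By Lemma 3.1, its expectation under $\mathbb P_{\pm\varepsilon}$ is at most $C$ times its $L^2$ norm in modulus. Thus $|\mathbb E_{\pm\varepsilon}\Lambda_q|\le n^{C-c\Gamma}$ for all odd $q\le k$. For large $\Gamma$, Proposition 3.1 gives $d_n\to0$.

In all cases, (7) and Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) give $\mathcal R_n\ge cM^{-2\beta}$. Finally, $M\le C\max(1/h_n,\log^2n)$ always, and $M\le C/h_n$ when $\delta\le1/\log n$. ∎

**Remark 3.1.** We have $|\xi\hat a'(\xi)|\le\|(ua)'\|_1\le CM$ and $\varepsilon M\le1$. The two densities therefore satisfy $f\le C\xi^{-2}$ and $|f'|\le C|\xi|^{-3}$, uniformly in $n$. So the theorem remains true if conditions (F1) and (F2) of Bardet, Bertrand and Billat (2008) are also imposed, with $H=1/2$.

## 4 Estimation of the spectral density from a Poisson sample without its times

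### 4.1 Other existing methods

#### Methods that use the times

For stationary processes, smoothed periodograms achieve the rate $T^{-2/5}$ under Poisson-type sampling with a fixed step (Masry, 1978; Lii and Masry, 1994). The wavelet estimator of Bardet, Bertrand and Billat (2008), developed in Bardet and Bertrand (2010), approaches this rate for processes with stationary increments. It allows general durations but requires a rapidly decreasing step. Kartsioukas, Stoev and Hsing (2023) give minimax results for known sampling locations.

#### Methods that use only the values

Identifiability from the covariances of the sampled sequence goes back to Shapiro and Silverman (1960) and Beutler (1970). The closest earlier work is Masry (1980). He constructed consistent orthogonal series estimators, with rates, for stationary processes under Poisson sampling with a fixed step. Our estimator shares his principle of inverting the sample covariances linearly.

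Ould Haye, Philippe and Robet (2019) express the spectrum of the sampled sequence as a Poisson-kernel average of $f$, and estimate the memory parameter. Kumar (2015) treats deterministic band-limited signals sampled at unknown renewal locations.

The Poisson-kernel formula suggests a deconvolution with supersmooth noise, as in Fan (1991). That analogy concerns second moments only, so it does not give a lower bound for all estimators. We know of no published determination of the minimax order as a function of $n$ and $\delta$.

### 4.2 An estimator that attains the bound

Assume (P). The auxiliary notation of Section 3 is no longer in force. Put
$$\phi(\xi)=\mathbb Ee^{\mathrm i\xi\Delta_1}=\frac1{1-\mathrm i\delta\xi},\qquad z_0=1-\mathrm i\delta\xi_0,\qquad\lambda=\frac1{2\bar z_0},\qquad p=\lceil\beta\rceil+1.$$
Let $m$ be an integer with $M=m\delta\ge1$ and $pm\le n/2$. Define a polynomial $R$ and weights $\kappa_r$ by
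$$R(\zeta)=\Big(\frac\zeta m\sum_{r=0}^{m-1}y^r\Big)^p,\qquad y=1-\lambda+\lambda\zeta,\qquad\sum_{r\ge0}\kappa_r\zeta^r=\frac{1-R(\zeta)}{1-\zeta}.$$
This is a form of Euler summation with a complex parameter. We have $\kappa_0=1$, and $\kappa_r=0$ for $r\ge pm$. With $N=\lfloor n/2\rfloor$, the estimator is
$$\hat f_n=\frac{Q}{\pi\xi_0^2N\delta},\qquad Q=\operatorname{Re}\sum_{j=1}^ND_j\Big(\frac12D_j+\sum_{r\ge1}\kappa_rz_0^rD_{j+r}\Big).\tag{9}$$

Write $e_j(\xi)=e^{\mathrm i\xi t_j}-e^{\mathrm i\xi t_{j-1}}$ and
$$G(\xi,\eta)=\sum_{j=1}^Ne_j(\eta)\Big(\frac12e_j(\xi)+\sum_{r\ge1}\kappa_rz_0^re_{j+r}(\xi)\Big),$$
$$\mathcal G(\xi,\eta)=\tfrac14\big[G(\xi,\eta)+G(\eta,\xi)+\overline{G(-\xi,-\eta)}+\overline{G(-\eta,-\xi)}\big].$$
Given the times, $Q$ is a Gaussian quadratic form, with
$$\mathbb E[Q\mid t]=\int\mathcal G(\xi,-\xi)f(\xi)\,d\xi,\qquad\operatorname{Var}(Q\mid t)=2\iint|\mathcal G(\xi,\eta)|^2f(\xi)f(\eta)\,d\xi\,d\eta.\tag{10}$$

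We evaluate the polynomials at $\zeta=z_0\phi(\xi)$, for which $1-\zeta=\mathrm i\delta(\xi_0-\xi)\phi(\xi)$. The symbol $\preceq$ denotes an inequality up to a factor $Ce^{CM\delta}$, and $\operatorname{sd}(Y)=\|Y-\mathbb EY\|_2$. Set
$$\rho(\xi)=|\xi|\min\big(M,\ \big||\xi|-\xi_0\big|^{-1}\big),\qquad\rho_*(\xi)=1\wedge|\xi|+\sqrt\delta\,\rho(\xi).$$
Then $\rho\ge c(1\wedge|\xi|)$. By (F), $\int\rho^2f\le CM$, and so $\int\rho_*^2f\preceq1$.

**Lemma 4.1.** *For all real $\xi,\eta$, $\ \operatorname{sd}G(\xi,\eta)\preceq\sqrt n\,\rho_*(\xi)\rho_*(\eta)$.*

**Proof.** *Linear forms.* The variables $\theta_j(\xi)=e^{\mathrm i\xi t_j}-\phi(\xi) e^{\mathrm i\xi t_{j-1}}$ are martingale differences. Their conditional variance is the constant $\nu^2=1-|\phi|^2=|1-\phi|^2$. For a finitely supported sequence $c$, let $\nabla c_r=c_r-c_{r+1}$. Summation by parts gives
$$\sum_{r\ge1}c_re_{j+r}=e^{\mathrm i\xi t_j}(\phi-1)\sum_{r\ge1}c_r\phi^{r-1}+\sum_{r\ge1}\theta_{j+r}\sum_{s\ge0}\phi^s\,\nabla c_{r+s}.\tag{11}$$
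Put $S=\min(m,|1-\zeta|^{-1})$, so that $\nu S\le\rho$. Since $|\zeta|\le|z_0|$ and $|z_0|^{pm}\preceq1$, we have $|\sum_{s<r}\zeta^s|\preceq S$ for $r\le pm$.

First take $c_r=z_0^r\mathbf 1_{r\le r_0}$, with $r_0\le pm$. The first term of (11) is $\preceq\rho$, and the coefficient of $\theta_{j+r}$ is $\preceq\delta S+|\phi|^{r_0-r}$. The second moment of the sum is thus
$$\preceq\rho^2+m\delta^2\rho^2+\min(m\nu^2,1)\preceq\rho^2.$$
Reversing the order of the durations changes the sign of the frequency, and $\rho$ is even. Hence, for every interval of integers $\mathcal I\subset[1,\min(pm,l-1)]$,
$$\Big\|\sum_{r\in\mathcal I}z_0^re_{l-r}(\eta)\Big\|_2\preceq\rho(\eta).\tag{12}$$

Next take $c_r=\kappa_rz_0^r$. Then (11) equals $P(\xi)e^{\mathrm i\xi t_j}+\sum_{r\ge1}z_0^r\gamma_r\theta_{j+r}$, where
$$P=(\phi-1)z_0\sum_{s\ge0}\kappa_{s+1}\zeta^s,\qquad\gamma_r=\sum_{s\ge0}d_{r+s}\zeta^s,\qquad d_r=\nabla\kappa_r+\mathrm i\delta\xi_0\kappa_{r+1}.$$
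We have $|\lambda|+|1-\lambda|\le1+\delta^2\xi_0^2$ and $(1-\zeta)\sum_{r<m}y^r=(1-y^m)/\lambda$. So the coefficients of the polynomial $(1-\zeta)^jR$ have $\ell^1$ norm $\preceq m^{-j}$, for $j=0,1,2$.

It follows that $\|\nabla^{j+1}\kappa\|_1\preceq m^{-j}$. Since $1/m\le\delta$, we get $\|\nabla^2d\|_1\preceq\delta/m$. Abel summation now gives $|P|\preceq\rho$ and $|\nabla\gamma_r|\preceq\delta S/m$. As $\gamma_r=0$ for $r\ge pm$,
$$\sup_r|\gamma_r|+\|\nabla\gamma\|_1\preceq\delta S.\tag{13}$$

*Bilinear forms.* We can now write $G=G_1+G_2+G_3$, with
$$G_1=\frac12\sum_je_j(\eta)e_j(\xi),\qquad G_2=P(\xi)\sum_je_j(\eta)e^{\mathrm i\xi t_j},\qquad G_3=\sum_{l\le n}\theta_l(\xi)\sum_{\substack{r\ge1\\1\le l-r\le N}}z_0^r\gamma_re_{l-r}(\eta).$$
The term $G_3$ is a sum of martingale differences. By (12), (13) and Abel summation, $\|G_3\|_2\preceq\sqrt n\,\delta\rho(\xi)\rho(\eta)$.

For the other two terms we use the following bound, valid for any real $\omega$ and any function $u$:
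$$\operatorname{sd}\Big(\sum_{j\le N}e^{\mathrm i\omega t_{j-1}}u(\Delta_j)\Big)\le3\sqrt N\,\|u(\Delta_1)\|_2.\tag{14}$$
Indeed, the centred part of $u$ yields a martingale. For the constant part, if $\omega\ne0$, the sum $\sum_je^{\mathrm i\omega t_{j-1}}$ minus its mean equals $\sum_{l<N}\theta_l(\omega)(1-\phi(\omega)^{N-l})/(1-\phi(\omega))$. This has variance at most $4N$.

By (14), $\operatorname{sd}G_1\le C\sqrt n(1\wedge|\xi|)(1\wedge|\eta|)$ and $\operatorname{sd}G_2\preceq\sqrt n\,\rho(\xi)\delta|\eta|$. The latter bound suffices when $|\eta|\le1$. When $|\eta|>1$, write
$$e_j(\eta)e^{\mathrm i\xi t_j}=e_j(\xi+\eta)-e_j(\xi)e^{\mathrm i\eta t_{j-1}}.$$
The first term telescopes and (14) applies to the second. Thus
$$\operatorname{sd}G_2\preceq\rho(\xi)\big(1+\sqrt n\,(1\wedge\delta|\xi|)\big)\le C\sqrt n\,\rho_*(\xi),$$
because $n\delta\ge1$, and $\rho(\xi)\le2$ for $|\xi|\ge2\xi_0$. ∎

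**Proposition 4.1.** *Under (P), for $M=m\delta\ge1$ and $pm\le n/2$,*
$$\sup_{f\in\mathcal F}\mathbb E\big(\hat f_n-f(\xi_0)\big)^2\le C\Big(M^{-2\beta}+\frac{e^{CM\delta}}{T\delta}\Big).$$

**Proof.** *The spectral window.* For real $\xi$, the number $4y-3=(2\phi-1)z_0/\bar z_0$ has modulus one, so $|y|\le1$. Also $|\zeta|/|1-\zeta|=|z_0|/(\delta|\xi-\xi_0|)$. Consequently
$$|R|\le C(1+M|\xi-\xi_0|)^{-p},\qquad|1-R|\le CM|\xi-\xi_0|.\tag{15}$$
Put $A(\xi)=(1-R)/(\xi_0-\xi)$ and $K=\pi^{-1}\operatorname{Im}A$. Then
$$|A|\le C\min(M,|\xi-\xi_0|^{-1}),\qquad|K|\le CM(1+M|\xi-\xi_0|)^{-p-1}.$$
As a function of $\xi$, $R$ is rational, with its only pole at $-\mathrm i/\delta$. It equals $1$ at $\xi_0$ and is $O(|\xi|^{-p})$ at infinity. Integration over the upper half-plane gives
$$\mathrm{p.v.}\!\int\frac{R\,d\xi}{\xi-\xi_0}=\mathrm i\pi,\qquad\int(\xi-\xi_0)^{j-1}R\,d\xi=0\quad(1\le j<p).$$
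Hence $\int K=1$, and the moments of $K$ about $\xi_0$ of orders $1,\dots,p-1$ vanish.

*The bias.* We have $P(\xi)=\xi A(\xi)/\phi(\xi)-\mathrm i\delta\xi$, together with the identities
$$\phi(\xi+\eta)-\phi(\xi)=\mathrm i\delta\eta\,\phi(\xi+\eta)\phi(\xi),\qquad\mathbb E\,e_1(\xi)e_1(\eta)=-\delta^2\xi\eta\,\phi(\xi+\eta)\big(\phi(\xi)+\phi(\eta)\big).$$
With $\Psi=N^{-1}\sum_{j=1}^N\phi^j$, they give
$$\mathbb EG=\mathbb EG_1+\mathbb EG_2=N\delta\,\xi\eta\,\Psi(\xi+\eta)\Big[\mathrm iA(\xi)+\frac\delta2\big(\phi(\xi)-\phi(\eta)\big)\Big].$$
The last term is antisymmetric, so
$$\mathbb E\mathcal G=\frac{N\delta}4\big[\Phi(\xi,\eta)+\Phi(\eta,\xi)\big],\qquad\Phi(\xi,\eta)=\mathrm i\xi\eta\,\Psi(\xi+\eta)\big[A(\xi)-\overline{A(-\eta)}\big].$$
By (10), $\mathbb E\hat f_n=\xi_0^{-2}\int K(\xi)\xi^2f(\xi)\,d\xi$. Subtract from $\xi^2f$ its Taylor polynomial at $\xi_0$. The integral of the remainder is $O(M^{-\beta})$ over $\mathcal U$ and $O(M^{-p})$ outside $\mathcal U$, by (F). The bias is thus $O(M^{-\beta})$.

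*The variance.* By (10), Minkowski's inequality and Lemma 4.1,
$$\operatorname{Var}\hat f_n\le\frac{Ce^{CM\delta}\,n}{T^2}+C\iint|\Phi(\xi,-\eta)|^2f(\xi)f(\eta)\,d\xi\,d\eta.$$
Summing the geometric series in $\Psi$ gives
$$|\Phi(\xi,-\eta)|\le C\,|\xi\eta|\,\frac{|A(\xi)-\overline{A(\eta)}|}{1+T|\xi-\eta|}.$$
Let $\mathcal U'=[3\xi_0/4,5\xi_0/4]$. Three regions cover the plane.

- If both variables lie in $\mathcal U$, then $f$ is bounded. The contribution is at most $CT^{-1}\int|A|^2\le CM/T$.
- If $\xi\in\mathcal U'$ and $\eta\notin\mathcal U$, then $|\Phi|\le CM(1\wedge|\eta|)/T$. This region and its mirror image contribute at most $CM^2/T^2\le CM/T$.
- If neither variable lies in $\mathcal U'$, then (15) gives
$$|A(\xi)-\overline{A(\eta)}|\le\frac{|\xi-\eta|}{|\xi-\xi_0||\eta-\xi_0|}+CM^{-p}\big[(1+|\xi|)^{-2}+(1+|\eta|)^{-2}\big].$$
We use $|\eta|/(1+T|\xi-\eta|)\le(1\wedge|\eta|)(1+|\xi|)$ and the symmetric bound. They yield $|\Phi|\le C(T^{-1}+M^{-p})(1\wedge|\xi|)(1\wedge|\eta|)$, so the contribution is $O(T^{-2}+M^{-2p})$.

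Since $M/T\le e^{M\delta}/(T\delta)$, the proposition follows. ∎

**Theorem 4.1.** *Assume (S) and (P), and let $\beta\ge1$. Then $\mathcal R_n\le C\,h_n^{2\beta}$ for any steps $\delta\le1$.*

**Proof.** If $\Theta\ge1/4$, take $m=\lceil c_1\delta^{-2}\log(4e\Theta)\rceil$ with $c_1$ small. Then $M\asymp1/h_n\to\infty$ and $M\le CT^{1/(2\beta+1)}$, so Proposition 4.1 applies. Its second term is at most
$$C\,\Theta^{1/2}/(T\delta)=C\delta^{2\beta}\Theta^{-1/2}\le Ch_n^{2\beta}.$$

If $\Theta<1/4$, put $\delta'=T^{-1/(2\beta+1)}>\delta$. Keep each value $X(t_j)$ independently with probability $\delta/\delta'$. This does not require the times, and it produces a Poisson sample with step $\delta'$. Apply the first case to the first $n'=\lfloor T/(2\delta')\rfloor$ retained values. Since $n'\delta'^{\,2\beta+2}\in[1/4,1/2]$, the risk is $O(\delta'^{\,2\beta})=O(h_n^{2\beta})$.

By Chebyshev's inequality, fewer than $n'$ of the $n$ values are retained with probability $O(\delta'/T)=O(h_n^{2\beta})$. On that event we return $0$. Finally, averaging over the thinning does not increase the risk. ∎

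## 5 Application to the choice of the step

**Corollary 5.1.** *Assume (S) and (P), and let $\beta\ge1$.*

**i)** *If $\delta\le1/\log n$, then $\mathcal R_n\asymp h_n^{2\beta}$. In particular, for $\delta=n^{-d}$,*
$$\mathcal R_n^{1/2}\asymp\begin{cases}n^{-(1-d)\beta/(2\beta+1)}&\text{if }\ 1/(2\beta+2)\le d<1,\\(n^d\log n)^{-\beta}&\text{if }\ 0<d<1/(2\beta+2).\end{cases}$$

**ii)** *We have $\mathcal R_n=O(T^{-2\beta/(2\beta+1)})$ if and only if $n\delta^{2\beta+2}=O(1)$.*

**iii)** *For every choice of steps, $\mathcal R_n^{1/2}\ge c\,n^{-\beta/(2\beta+2)}$. This order is attained when $\delta\asymp n^{-1/(2\beta+2)}$.*

**Proof.** Combine Theorems 3.1 and 4.1 with the identities
$$h_nT^{1/(2\beta+1)}=\frac{\Theta^{1/(2\beta+1)}}{\log(1+\Theta^{1/(2\beta+1)})},\qquad h_nn^{1/(2\beta+2)}=\frac{\Theta^{1/(2\beta+2)}}{\log(1+\Theta^{1/(2\beta+1)})}.$$
The first ratio is bounded exactly when $\Theta$ is bounded. The second is bounded below, and is of order one when $\Theta\asymp1$. For ii), note also that $\Theta\ge1$ implies $T\ge n^{3/4}$, so that $(\log n)^{-2}T^{1/(2\beta+1)}\to\infty$. ∎

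For twice differentiable densities, the conditions of Bardet and Bertrand (2010) imply $n\delta^3\to0$, and the best nonparametric rate in their Table 1 is $n^{-4/15}$. Under Poisson sampling with a known step, the times are not needed for the rate anywhere in that range. Without them one can go as far as $n\delta^6\asymp1$ and obtain $n^{-1/3}$, and no estimator based on the values alone does better. Their results remain more general in other respects, since they give central limit theorems and allow unknown duration laws.

**Remark 5.1.** Three questions are left open. For a fixed Poisson step, our bounds only place $\mathcal R_n^{1/2}$ between $c(\log n)^{-2\beta}$ and $C(\log n)^{-\beta}$. For non-exponential durations, we prove the lower bound only. Finally, the lower bound uses paths of Brownian roughness, so it does not cover subclasses that impose a decay $|\xi|^{-2H-1}$ with $H>1/2$.
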